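# Online Control with Bounded Inputs under Unbounded Noise: Minimax Regret for Linear Systems of Spectral Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system whose noise is unbounded but whose input must stay in a bounded set. We treat stabilizable systems of spectral radius one, and write $m$ for the size of the largest Jordan block on the unit circle. The costs are adversarial, convex, and of at most quadratic growth. The noise is a martingale difference sequence with bounded conditional $p$th moment, $p\ge2$. The benchmark is a finite class of possibly nonlinear policies that recover from noise bursts in linear time.

At any fixed confidence level we obtain regret $O(T^{\max\{1/2,(2m+1)/p\}})$. For strongly convex costs we obtain $O(T^{(2m+1)/p})$, and $O((\log T)^{2m+1})$ if the noise has exponential tails. For suitable fixed problem constants, all three rates are minimax optimal in $T$ on every such system with at least two unit-circle eigenvalues, counted with multiplicity. On these systems the threshold for $\sqrt T$ regret is therefore $4m+2$ moments. For i.i.d. noise with a known law and $4m+3$ moments, and costs fixed in advance, we also obtain $O(\sqrt T)$ expected regret against all steady states that obey a moment bound.

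## 1 Introduction

In online control, a learner steers a dynamical system and sees each cost function only after acting (Cohen et al., 2018; Agarwal et al., 2019a). Motivated by extreme fluctuations in power systems, Ito and Tsuchiya (2024) removed the usual assumption of bounded noise. They obtained $\widetilde O(\sqrt T)$ regret under a fourth moment, and polylogarithmic regret for strongly convex, smooth costs and sub-Gaussian noise.

Their controller and their benchmark both answer an outlier of size $R$ with an input of order $R$. A physical actuator cannot do this. Under bounded noise one can choose an actuator large enough never to saturate, but under unbounded noise every finite limit is eventually reached. We ask what remains of online control when the limit is enforced.

The critical case is spectral radius one. Below one, the system forgets its past geometrically whatever the inputs are. Above one, bounded inputs cannot keep the variance bounded once unbounded noise excites an unstable mode (Chatterjee et al., 2012). The critical case contains storage devices, vehicles, and undamped oscillators, and it raises two difficulties.

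First, an outlier of size $R$ takes order $R$ steps to remove, so there is no fixed memory length. Second, a benchmark policy may saturate the actuator at every step, which leaves no spare input for moving toward its trajectory.

**Table 1.** Regret for known systems with unknown costs. Our rows concern spectral radius one, with $\nu=2m+1$. The $\Theta$ entries hold under the conditions of Corollary 1.

| Reference | Input | Noise | Benchmark | Convex | Strongly convex |
|---|---|---|---|---|---|
| Agarwal et al. (2019a) | free | bounded | linear | $\widetilde O(\sqrt T)$ | |
| Xu (2026) | free | bounded | finite class | $\Theta(\sqrt T)$ | $O(1)$ |
| Ito and Tsuchiya (2024) | free | 4 moments | linear | $\widetilde O(\sqrt T)$ | |
| Ito and Tsuchiya (2024) | free | sub-Gaussian | linear | | $O((\log T)^8)$ |
| **Theorems 1, 3, 4** | bounded | $p$ moments | finite class | $\Theta(T^{\max\{1/2,\nu/p\}})$ | $\Theta(T^{\nu/p})$ |
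| **Theorems 1, 3, 4** | bounded | exponential tails | finite class | $\Theta(\sqrt T)$ | $\Theta((\log T)^\nu)$ |
| **Theorem 2** | bounded | known i.i.d. law, $4m+3$ moments | steady states | $O(\sqrt T)$, expected | |

### 1.1 Contributions

1. We give a tracking law that follows any reference with admissible inputs and never violates the input bound. Combined with exponential weights, it has a pathwise regret bound against any finite policy class. For recovering policies and martingale noise with $p$ moments, this gives the rate $T^{\max\{1/2,(2m+1)/p\}}$ without knowledge of the noise (Theorem 1).
2. For a known i.i.d. noise law with $4m+3$ moments, the same tracking law competes with all steady states obeying a moment bound. No parametrization or mixing condition is needed (Theorem 2).
3. For strongly convex costs and finite recovering classes, updating only while the noise is calm gives the rates $T^{(2m+1)/p}$ and $(\log T)^{2m+1}$ (Theorem 3).
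4. We prove matching lower bounds on every system in our class with at least two unit-circle eigenvalues (Theorem 4). For two scalar integrators, four moments give minimax regret $T^{3/4}$. For a double integrator, five moments give linear regret, and ten are needed for $\sqrt T$.

### 1.2 Related Work

Polylogarithmic regret with bounded noise and free inputs is due to Agarwal et al. (2019b) and Simchowitz (2020). Li et al. (2021) impose constraints but assume bounded disturbances.

The closest algorithm is the counterfactual tracking of Xu (2026). We take two ideas from it: following a weighted average of simulated trajectories, and paying for movement with the Jensen gap of a strongly convex cost. That work assumes bounded disturbances and free inputs, and prices movement with one fixed norm. Here an additive correction may be infeasible, and the price of movement depends on future outliers. Optimizing over steady states goes back to Cohen et al. (2018) for quadratic costs.

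Bounded-input stabilization was characterized in the noiseless case by Yang et al. (1997). Stochastic versions were studied by Stoorvogel et al. (2004), Ramponi et al. (2010), and Chatterjee et al. (2012), and with unknown dynamics by Lei et al. (2026). These works concern stability rather than regret under changing costs.

Our tools adapt parametric Lyapunov low-gain design (Zhou et al., 2009), gain scheduling (Megretski, 1996), and interpolating control (Nguyen et al., 2013). Wang et al. (2013) measure disturbances by their content at the plant's frequencies, as we do. Our moment estimates are drift arguments in the style of Hajek (1982).

*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, and $a_+=\max\{a,0\}$. We write $z=(x,u)$. Sums over $t$ run from $0$ to $T-1$ unless stated otherwise. The positive constants $c,C$ may change from line to line. They depend only on the system and, where these are assumed, on $\kappa,\gamma,p,\sigma$.

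## 2 Problem Formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0\in\mathbb R^n,\qquad u_t\in U .$$
The set $U$ is a compact, convex, symmetric neighborhood of the origin. After rescaling, it contains the unit ball. The learner knows $(A,B,U)$. At time $t$ it chooses $u_t$, pays $c_t(z_t)$, and observes $c_t$ and $x_{t+1}$, hence also $w_t$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ has spectral radius one. ◇

Let $n_c$ be the number of unit-circle eigenvalues, counted with multiplicity. Let $m$ be the largest size of their Jordan blocks, and put $\nu=2m+1$.

By the real Jordan form, we may choose coordinates $x=(x^c,x^s)$ in which
$$A=\operatorname{diag}(A_c,A_s),\qquad B=\begin{bmatrix}B_c\\B_s\end{bmatrix},\qquad A_c=Se^{N},\qquad \|A_s\|<1 .$$
Each block of $A_c$ is the Kronecker product of $\pm1$ or a plane rotation with the exponential of a nilpotent shift. Thus $S$ is orthogonal, $SN=NS$, and $N^m=0\ne N^{m-1}$. The pair $(A_c,B_c)$ is controllable. We extend $S$ by the identity on $x^s$.

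Number the coordinates along each Jordan chain by levels $1,2,\dots$, so that $N$ raises the level by one. Stable coordinates have level one. If $\ell_j$ is the level of coordinate $j$, put
$$D_L=\operatorname{diag}(L^{\ell_j}),\qquad \langle x\rangle=1+\max_j|x_j|^{1/\ell_j}.$$
Then $D_L$ commutes with $S$, and $D_L^{-1}ND_L=N/L$ on the critical coordinates. For a double integrator, $\langle x\rangle=1+\max\{|\text{velocity}|,|\text{position}|^{1/2}\}$. This is the order of the time needed to stop at the origin.

**Assumption 2.** Each $c_t$ is convex and differentiable, with $\|\nabla c_t(z)\|\le G(1+\|z\|)$ for a known $G$. ◇

**Assumption 3.** There is a filtration $(\mathcal F_t)$ such that $w_0,\dots,w_{t-1}$ and $c_0,\dots,c_t$ are $\mathcal F_t$-measurable and $\mathbb E[w_t\mid\mathcal F_t]=0$. In addition, one of the following holds for all $t$:

- (i) $\mathbb E[\|w_t\|^p\mid\mathcal F_t]\le\sigma^p$, where $p\ge2$;
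- (ii) $\mathbb E[e^{\|w_t\|/\sigma}\mid\mathcal F_t]\le2$. ◇

Assumptions 1 and 2 are in force throughout. Condition (ii) covers Gaussian noise and implies (i) for every $p$, with a different $\sigma$. Some centering is necessary, since a large constant disturbance overwhelms every admissible input. The noise may be degenerate, and $\sigma$ may be arbitrarily large compared with $U$.

A *policy* $\pi$ measurably maps $(w_0,\dots,w_{t-1})$ to $u^\pi_t\in U$ for each $t$. This includes every deterministic state feedback. Let $z_t^\pi$ be its trajectory under the realized noise. For a finite class $\Pi$ with $|\Pi|\ge2$, define
$$\mathrm{Regret}_T=\sum_t c_t(z_t)-\min_{\pi\in\Pi}\sum_t c_t(z^\pi_t).$$

No policy is globally exponentially stable here, so strong stability needs a substitute. For $\gamma>0$, define the *backlog*
$$b^\gamma_t=\max_{0\le s\le s'\le t}\Big\{\Big\|\sum_{i=s}^{s'-1}S^{-i}w_i\Big\|-\gamma(t-s)\Big\}.$$
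It records the largest burst of noise, discounted linearly by its age. It is nonnegative and nonincreasing in $\gamma$, and
$$b_s^\gamma\le b^\gamma_t+\gamma(t-s)\qquad(s\le t).\tag{1}$$

**Definition 1.** A policy is *$(\kappa,\gamma)$-recovering* if $\langle x^\pi_t\rangle\le\kappa(1+b_t^\gamma)$ for all $t$ and all noise sequences. ◇

Such a policy clears an isolated outlier of size $R$ in $O(R)$ steps. Lemma 2 shows that the condition is mild. A policy may use any admissible rule inside a bounded operating region, provided it switches to a fixed fallback feedback outside that region.

## 3 Preliminaries

The three lemmas of this section are proved in Appendices A–C.

### 3.1 Low-Gain Norms

**Lemma 1.** There are norms $|\cdot|_L$ on $\mathbb R^n$ and matrices $K_L$, indexed by $L\ge1$, and constants $\chi\in(0,\frac14]$ and $C_*\ge1$, such that:

- (a) $c\|D_L^{-1}x\|\le|x|_L\le C\|D_L^{-1}x\|$. In particular, $\|x\|\le CL^m|x|_L$ and $|x|_L\le C\|x\|/L$.
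- (b) $(L/L')^{C_*}|x|_L\le|x|_{L'}\le(L/L')^{1/2}|x|_L$ for $L\le L'$.
- (c) $\|K_Lx\|\le\frac12|x|_L$ and $|(A-BK_L)x|_L\le(1-\chi/L)|x|_L$.
- (d) $\|(K_{L'}-K_L)x\|\le C|L'/L-1|\,|x|_L$ for $L/2\le L'\le2L$. ◇

Put $\chi_0=\chi/(2C_*)$. Part (b) and Bernoulli's inequality give
$$|x|_{L'}\le\Big(1-\frac{\chi}{2L}\Big)^{-1}|x|_L\qquad\text{for }L'\ge\max\{1,L-\chi_0\}.\tag{2}$$

### 3.2 Fallback Feedback

Define
$$\rho(x)=\min\{L\ge1:|x|_L\le1\},\qquad k(x)=-K_{\rho(x)}x .$$
By Lemma 1, both maps are continuous, $\|k(x)\|\le\frac12$, and $c\langle x\rangle\le\rho(x)\le C\langle x\rangle$. The sublevel sets of $\rho$ are convex, and $|x|_L\le(\rho(x)/L)^{1/2}$ for $L\ge\rho(x)$. We write $(x^\circ_t,u^\circ_t)$ for the trajectory of the feedback $k$ under the realized noise.

**Lemma 2.** (i) For every $\kappa_1\ge1$ and $\gamma_1>0$ there is a pair $(\kappa,\gamma)$ with the following property. Every policy that plays $k(x_t)$ whenever $\rho(x_t)>\kappa_1(1+b_t^{\gamma_1})$ is $(\kappa,\gamma)$-recovering.

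(ii) Without noise, the feedback $k$ gives $\rho(x_{t+1})\le\max\{1,\rho(x_t)-\chi_0\}$. Once $\rho(x_t)=1$, the state and input decay geometrically. ◇

### 3.3 Moments of the Backlog

**Lemma 3.** Suppose Assumption 3(i) holds, and fix $\gamma>0$. There are a constant $\Psi_*$ and a process $\Psi_t\ge0$, computable from past noise and with $\Psi_0=0$, such that:

- (a) $b_t^\gamma\le C\Psi_t$. If $\Psi_s>\Psi_*$ at the $j$ consecutive times ending at $t$, then $j\le C\Psi_t$.
- (b) $\Psi_{t+1}\le\Psi_t+\Delta_t$ for an $\mathcal F_{t+1}$-measurable $\Delta_t$ with $|\Delta_t|\le C(1+\|w_t\|)$. For $2\le r\le p$,
$$\mathbb E[(\Psi_t+\Delta_t)^r\mid\mathcal F_t]\le\Psi_t^r-c\Psi_t^{r-1}+C .$$
- (c) $\sum_t\mathbb E\Psi_t^{p-1}\le CT$ and $\mathbb P(\max_{t<T}\Psi_t>M)\le CT/M^p$. Under Assumption 3(ii), this probability is at most $CTe^{-cM}$. ◇

## 4 Regret Analysis for General Convex Costs

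A *reference* is a sequence $\bar z_t=(\bar x_t,\bar u_t)$ with $\bar u_t\in U$, where $\bar z_t$ is available at time $t$. It need not obey the dynamics. Its continuation and its defect are
$$\tilde x_{t+1}=A\bar x_t+B\bar u_t+w_t,\qquad d_t=\bar x_{t+1}-\tilde x_{t+1},$$
with $\tilde x_0=\bar x_0$.

> **Algorithm 1: Tracking with bounded inputs**
>
> Set $L_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Receive $\bar z_t$ and a number $r_t\ge\max\{\rho(x_t^\circ),\rho(\bar x_t),\rho(\tilde x_t)\}$.
> 2. Set $L_t=\max\{L_{t-1}-\chi_0,\,16r_t\}$.
> 3. With $y_t(\varepsilon)=x_t-(1-\varepsilon)\bar x_t-\varepsilon x_t^\circ$, solve $\varepsilon_t=|y_t(\varepsilon_t)|_{L_t}$.
> 4. Apply $u_t=(1-\varepsilon_t)\bar u_t+\varepsilon_tu_t^\circ-K_{L_t}y_t(\varepsilon_t)$.

The fallback uses at most half of the unit ball. Giving it weight $\varepsilon_t$ therefore frees an input of size $\varepsilon_t/2$. Step 3 chooses the weight so that this covers the correction.

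For a finite class we choose distributions $P_t$ on $\Pi$ and use
$$\bar z_t=\sum_\pi P_t(\pi)z_t^\pi,\qquad r_t=\max\Big\{\rho(x_t^\circ),\max_{\pi\in\Pi}\rho(x_t^\pi)\Big\}.\tag{3}$$
This $r_t$ is valid because $\bar x_t$ and $\tilde x_t$ are convex combinations of the states $x^\pi_t$.

### 4.1 Main Result

Let $V_t=\sum_{s\le t}L_s^{4m+1}$, which is known before $P_t$ is chosen. Epoch $j$ consists of the times with $4^j\le V_t<4^{j+1}$. In each epoch, start from the uniform distribution and update by
$$P_{t+1}(\pi)\propto P_t(\pi)e^{-\eta_jc_t(z_t^\pi)},\qquad \eta_j=\frac{\sqrt{\log|\Pi|}}{G\,2^j}.\tag{4}$$

**Theorem 1.** Algorithm 1 with (3) and (4) always plays $u_t\in U$. For every finite class and all noise and cost sequences,
$$\mathrm{Regret}_T\le CG\Big(\log|\Pi|\sum_tL_t^{4m+1}\Big)^{1/2}.\tag{5}$$
Suppose in addition that the policies are $(\kappa,\gamma)$-recovering and that Assumption 3(i) holds. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
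$$\mathrm{Regret}_T\le CG\sqrt{\log|\Pi|}\;(T/\delta)^{\max\{1/2,\;\nu/p\}}.\tag{6}$$
◇

The algorithm uses none of $T,\delta,p,\sigma,\kappa,\gamma$. The exponent has a simple interpretation. The largest outlier can have size $R\approx T^{1/p}$. It keeps the state at size $R^m$ for about $R$ steps, which puts a cost of order $R^{2m+1}$ at stake.

The proof uses the decomposition
$$\begin{aligned}\mathrm{Regret}_T={}&\sum_t\big(c_t(z_t)-c_t(\bar z_t)\big)+\sum_t\big(c_t(\bar z_t)-\mathbb E_{P_t}c_t(z_t^\pi)\big)\\&+\Big(\sum_t\mathbb E_{P_t}c_t(z_t^\pi)-\min_\pi\sum_tc_t(z^\pi_t)\Big).\end{aligned}\tag{7}$$
The second term is nonpositive by convexity. We next bound the first.

### 4.2 Difference between Actual and Reference Costs

**Lemma 4.** For every reference, step 3 has a unique solution. It satisfies $\varepsilon_t\in[0,1]$, and $u_t\in U$. Moreover,
$$\varepsilon_{t+1}\le\Big(1-\frac{\chi}{3L_t}\Big)\varepsilon_t+2|d_t|_{L_{t+1}},\qquad c_t(z_t)-c_t(\bar z_t)\le CGL_t^{2m}\varepsilon_t.\tag{8}$$
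For every time interval $I$,
$$\sum_{t\in I}L_t^{2m}\varepsilon_t\le C\Big(\sum_{t\in I}L_t^{4m+1}\Big)^{1/2}\Big(1+\sum_{t,t+1\in I}L_t|d_t|^2_{L_{t+1}}\Big)^{1/2}.\tag{9}$$

*Proof.* Since $L_t\ge16r_t$, each of $x_t^\circ,\bar x_t,\tilde x_t$ has $L_t$-norm at most $\frac14$. Hence the function
$$g_t(\varepsilon)=\varepsilon-|y_t(\varepsilon)|_{L_t}$$
has all difference quotients in $[\frac12,\frac32]$. It has a unique zero $\varepsilon_t$, which is nonnegative. Also $\varepsilon_0\le1$, because $y_0(1)=0$.

Suppose $\varepsilon_t\le1$. By Lemma 1(c), the last two terms of $u_t$ have total norm at most $\varepsilon_t$. Thus $u_t\in(1-\varepsilon_t)U+\varepsilon_tU=U$.

The noise cancels in the combination
$$y':=x_{t+1}-(1-\varepsilon_t)\tilde x_{t+1}-\varepsilon_tx^\circ_{t+1}=(A-BK_{L_t})y_t(\varepsilon_t).$$
By Lemma 1(c) and (2), $|y'|_{L_{t+1}}\le\varepsilon_t-a$, where $a=\chi\varepsilon_t/(2L_t)$. It follows that
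$$|y_{t+1}(1)|_{L_{t+1}}=|y'+(1-\varepsilon_t)(\tilde x_{t+1}-x^\circ_{t+1})|_{L_{t+1}}\le\varepsilon_t+\tfrac12(1-\varepsilon_t)\le1 .$$
So $\varepsilon_{t+1}\le1$, which completes the induction.

Next, $y_{t+1}(\varepsilon_t)=y'-(1-\varepsilon_t)d_t$, so $g_{t+1}(\varepsilon_t)\ge a-|d_t|_{L_{t+1}}$. Whichever sign $g_{t+1}(\varepsilon_t)$ has, the bounds on the difference quotients give
$$\varepsilon_{t+1}-\varepsilon_t\le-\tfrac23a+2|d_t|_{L_{t+1}}.$$
This is the first inequality in (8).

We also have $|x_t-\bar x_t|_{L_t}\le\frac32\varepsilon_t$ and $\|u_t-\bar u_t\|\le C\varepsilon_t$. Thus $\|z_t-\bar z_t\|\le CL_t^m\varepsilon_t$ and $\|z_t\|\le CL_t^m$. Assumption 2 gives the second inequality in (8).

Finally, put $a_t=\chi/(3L_t)$. Convexity of the square gives
$$\varepsilon_{t+1}^2\le(1-a_t)\varepsilon_t^2+4|d_t|_{L_{t+1}}^2/a_t .$$
Telescoping and using $\varepsilon_t\le1$ yields
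$$\sum_{t\in I}\frac{\varepsilon_t^2}{L_t}\le C\Big(1+\sum_{t,t+1\in I}L_t|d_t|^2_{L_{t+1}}\Big).$$
The Cauchy–Schwarz inequality now gives (9). ∎

### 4.3 Proof of Theorem 1

Since $\|z_t^\pi\|\le CL_t^m$, the losses $c_t(z_t^\pi)$ lie in an interval of length $\omega_t\le CGL_t^{2m}$. Let $I$ be epoch $j$. By Hoeffding's lemma, the regret of exponential weights on $I$ is at most
$$\frac{\log|\Pi|}{\eta_j}+\frac{\eta_j}8\sum_{t\in I}\omega_t^2\le CG2^j\sqrt{\log|\Pi|}$$
(Cesa-Bianchi and Lugosi, 2006, Section 2.2).

Along the path of distributions proportional to $P_t(\pi)e^{-\lambda c_t(z^\pi_t)}$, the derivative in $\lambda$ has $\ell_1$-norm at most $\omega_t$. Hence $\|P_{t+1}-P_t\|_1\le\eta_j\omega_t$ when $t,t+1\in I$. Since $d_t=\sum_\pi(P_{t+1}-P_t)(\pi)x_{t+1}^\pi$, we obtain
$$\sum_{t,t+1\in I}L_t|d_t|^2_{L_{t+1}}\le C\eta_j^2G^2\sum_{t\in I}L_t^{4m+1}\le C\log|\Pi| .$$
By Lemma 4, the tracking cost on $I$ is also at most $CG2^j\sqrt{\log|\Pi|}$. Summing over the epochs in (7) proves (5).

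Now suppose the policies are recovering. By Lemma 2(i), there are constants $\kappa',\gamma'$ with $16r_s\le\kappa'(1+b_s^{\gamma'})$. Decrease $\gamma'$ so that $\kappa'\gamma'\le\chi_0$, and construct $\Psi$ from Lemma 3 with this $\gamma'$. By (1),
$$L_t=\max_{s\le t}\{16r_s-\chi_0(t-s)\}\le\kappa'(1+b_t^{\gamma'})\le C(1+\Psi_t).\tag{10}$$

We may assume $p\le4m+2$, since higher moments bound lower ones. By Lemma 3(c) and Markov's inequality, with probability at least $1-\delta$,
$$\sum_tL_t^{p-1}\le CT/\delta\qquad\text{and}\qquad\max_{t<T}L_t\le C(T/\delta)^{1/p}.$$
On this event $\sum_tL_t^{4m+1}\le C(T/\delta)^{(4m+2)/p}$, and (6) follows. ∎

### 4.4 Regret against All Steady States

Suppose the noise is i.i.d. A *steady state* is a probability measure $\mu$ on $\mathbb R^n\times U$ such that $Ax+Bu+w$ has the law of $x$ whenever $(x,u)\sim\mu$ and $w$ is an independent copy of the noise. Every invariant law of a stationary randomized feedback gives a steady state. Define
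$$H(x)=\sum_j|x_j|^{(4m+2)/\ell_j},\qquad \mathcal S_\kappa=\Big\{\text{steady states }\mu:\int H\,d\mu\le\kappa\Big\}.$$

**Theorem 2.** Suppose the noise is i.i.d. with a known law, Assumption 3(i) holds with $p=4m+3$, and the cost sequence is deterministic. Then $\mathcal S_\kappa$ is nonempty for all large $\kappa$. Whenever it is nonempty, there is a randomized learner with inputs in $U$ such that
$$\mathbb E\sum_tc_t(z_t)-\inf_{\mu\in\mathcal S_\kappa}\sum_t\int c_t\,d\mu\le CG\sqrt T .$$

*Proof.* Lemmas 2 and 3 give
$$\sum_t\mathbb E\rho(x_t^\circ)^{4m+2}\le CT.\tag{11}$$
The averaged laws of $(x_t^\circ,u_t^\circ)$ are therefore tight. Since $k$ is continuous, every weak limit is a steady state, and it satisfies $\int H\,d\mu\le C$.

*A convex set of responses.* Let $\omega=(\omega_1,\omega_2,\dots)$ be i.i.d. copies of the noise. In the Hilbert space of square-integrable functions $\phi=(X,Y)$ of $\omega$, let $\mathcal C$ be defined by $\mathbb EH(X)\le\kappa$ and the almost sure conditions
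$$Y\in U,\qquad X(\omega_1,\omega_2,\dots)=AX(\omega_2,\dots)+BY(\omega_2,\dots)+\omega_1 .$$
The function $H$ is convex, and $\|x\|^2\le n+H(x)$. Hence $\mathcal C$ is convex and bounded. It is closed by Fatou's lemma.

Given $\mu\in\mathcal S_\kappa$, take the two-sided stationary process that draws $u_t$ from $\mu(\cdot\mid x_t)$. Put $\phi_\mu=\mathbb E[z_0\mid w_{-1},w_{-2},\dots]$. Since $w_0$ is independent of $(z_0,w_{-1},\dots)$, conditioning the dynamics on $(w_0,w_{-1},\dots)$ gives the linear constraint above. Jensen's inequality then shows that $\phi_\mu\in\mathcal C$ and $\mathbb Ec_t(\phi_\mu)\le\int c_t\,d\mu$.

*Learning.* Fix $\phi_0\in\mathcal C$. Let $\phi_{t+1}$ be the projection onto $\mathcal C$ of $\phi_t-(G\sqrt T)^{-1}\nabla c_t\circ\phi_t$. These iterates are deterministic, and the gradients have $L^2$-norm at most $CG$. The analysis of projected gradient descent (Zinkevich, 2003) gives
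$$\sum_t\big(\mathbb Ec_t(\phi_t)-\mathbb Ec_t(\phi_\mu)\big)\le CG\sqrt T,\qquad\|\phi_{t+1}-\phi_t\|_{L^2}^2\le C/T .$$

*Tracking.* Sample fictitious noise $w_{-1},w_{-2},\dots$. Run Algorithm 1 with $\bar z_t=\phi_t(w_{t-1},w_{t-2},\dots)$ and the smallest valid $r_t$. Then $\tilde x_{t+1}=X_t(w_t,w_{t-1},\dots)$ almost surely, so $\sum_t\mathbb E\|d_t\|^2\le C$.

Since $\rho^{4m+2}\le C(1+H)$, inequality (11) gives $\sum_t\mathbb Er_t^{4m+2}\le CT$. Moreover,
$$\sum_tL_t^{4m+1}\le\sum_t\sum_{j\ge0}(16r_t-\chi_0j)_+^{4m+1}\le C\sum_tr_t^{4m+2},$$
and $L_t|d_t|^2_{L_{t+1}}\le C\|d_t\|^2$ by Lemma 1(a). Taking expectations in (9) and applying Cauchy–Schwarz bounds the expected tracking cost by $CG\sqrt T$. ∎

This learner projects in an infinite-dimensional space, and we make no claim about its computational cost.

## 5 Regret Analysis for Strongly Convex Costs

Moving the reference is expensive during a large excursion. We therefore freeze the weights until the backlog has cleared.

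Let $\Psi$ be as in (10). Put $M=C(T/\delta)^{1/p}$ under Assumption 3(i), and $M=C\log(2T/\delta)$ under Assumption 3(ii). By Lemma 3(c), we can choose $C$ so that $M\ge1$ and the event $\mathcal E=\{\max_{t<T}\Psi_t\le M\}$ has probability at least $1-\delta/2$.

Let $\eta=c\alpha/(G^2M^\nu)$ for a small constant $c$. Start from the uniform distribution and set
$$P_{t+1}(\pi)\propto\exp\Big(-\eta\sum_{s\le t}c_s(z_s^\pi)\Big)\ \text{ if }\Psi_t\le\Psi_*,\qquad P_{t+1}=P_t\ \text{ otherwise}.\tag{12}$$
Unlike (4), this rule uses the problem parameters.

**Theorem 3.** Suppose the costs are $\alpha$-strongly convex and the policies are $(\kappa,\gamma)$-recovering. Suppose Assumption 3(i) holds with $p\ge\nu$, or Assumption 3(ii) holds. Then Algorithm 1 with (3) and (12) satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}_T\le CM^{\nu}\Big(\frac{G^2}{\alpha}\log|\Pi|+G\log\frac2\delta\Big).$$
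◇

For $p<\nu$, Theorem 1 already gives the rate $T^{\nu/p}$.

An outlier may arrive just after an update and amplify the remaining tracking error. The next lemma shows that updates still have a constant price, apart from one additive term.

**Lemma 5.** In the setting of Theorem 3, outside an event of probability $\delta/2$, the event $\mathcal E$ implies
$$\sum_tL_t^{2m}\varepsilon_t\le C\sum_t\|d_t\|+CM^\nu\log(2/\delta).$$

*Proof.* The vector $d_t=\sum_\pi(P_{t+1}-P_t)(\pi)(Ax_t^\pi+Bu_t^\pi)$ is $\mathcal F_t$-measurable, and it vanishes unless $\Psi_t\le\Psi_*$. Define $e_0=0$ and
$$e_{t+1}=\min\Big\{1,\Big(1-\frac{\chi_1}{1+\Psi_t}\Big)e_t+C\|d_t\|\Big\}.$$
Here $\varepsilon_0=0$. By (8) and (10), suitable constants $\chi_1\in(0,1)$ and $C$ ensure $\varepsilon_t\le e_t$. Note that $e_{t+1}$ is $\mathcal F_t$-measurable.

Let $\tau$ be the first time at which $\Psi_t>M$, capped at $T$. For a constant $C_1$, put
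$$f(s)=C_1+\min\{s,M\}^\nu,\qquad\bar f_t=\mathbb E[f(\Psi_t+\Delta_t)\mid\mathcal F_t].$$
For $t<\tau$, Lemma 3(b) gives $C_1\le\bar f_t\le f(\Psi_t)-c\Psi_t^{2m}+C$, with $c,C$ independent of $C_1$. If $C_1$ is large enough, there is therefore a constant $\chi_2>0$ such that
$$\Big(1-\frac{\chi_1}{1+\Psi_t}\Big)\bar f_t\le f(\Psi_t)-\chi_2(1+\Psi_t)^{2m}.$$

Let $Z_t=\mathbf 1_{t<\tau}\,e_{t+1}(f(\Psi_t+\Delta_t)-\bar f_t)$. Since $\bar f_t\le C$ whenever $d_t\ne0$, for $t<\tau$ we have
$$f(\Psi_{t+1})e_{t+1}\le f(\Psi_t)e_t-\chi_2(1+\Psi_t)^{2m}e_t+C\|d_t\|+Z_t.\tag{13}$$

The $Z_t$ are martingale differences with $|Z_t|\le M^\nu$. Also,
$$|f(\Psi_t+\Delta_t)-f(\Psi_t)|\le\nu(\Psi_t+|\Delta_t|)^{2m}|\Delta_t| .$$
As the noise has $\nu$ moments, it follows that
$$\mathbb E[Z_t^2\mid\mathcal F_t]\le CM^\nu(1+\Psi_t)^{2m}e_{t+1}\le CM^\nu\big((1+\Psi_t)^{2m}e_t+\|d_t\|\big).$$

For $0<\lambda\le M^{-\nu}$, the exponential of $\lambda\sum Z_t-\lambda^2\sum\mathbb E[Z_t^2\mid\mathcal F_t]$ is a supermartingale, because $e^a\le1+a+a^2$ for $|a|\le1$. So with probability at least $1-\delta/2$,
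$$\sum_{t<\tau}Z_t\le\lambda\sum_{t<\tau}\mathbb E[Z_t^2\mid\mathcal F_t]+\lambda^{-1}\log(2/\delta).$$
Take $\lambda=c/M^\nu$ small enough that the variance term absorbs at most half of the negative term in (13). Sum (13) over $t<\tau$ and use (10). On $\mathcal E$ we have $\tau=T$, which proves the lemma. ∎

*Proof of Theorem 3.* Work on $\mathcal E$ and on the event of Lemma 5. Cut the horizon after each time with $\Psi_t\le\Psi_*$. By Lemma 3(a), each resulting block $I$ has length at most $CM$. The weights on $I$ equal a single distribution $P$. Put
$$v_t=\mathbb E_P\|z_t^\pi-\bar z_t\|^2,\qquad v_I=\sum_{t\in I}v_t,\qquad J_I(\pi)=\sum_{t\in I}c_t(z_t^\pi).$$

The trajectories lie in a ball of radius $CM^m$, on which the costs are $CGM^m$-Lipschitz. Hence $J_I$ has oscillation at most $CGM^\nu$, and
$$\operatorname{Var}_PJ_I\le|I|\sum_{t\in I}\operatorname{Var}_Pc_t(z_t^\pi)\le CG^2M^\nu v_I .$$

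Assumption 2 forces $\alpha\le G$. So $a(\pi)=\eta(J_I(\pi)-\mathbb E_PJ_I)$ satisfies $|a|\le1$ when the constant in $\eta$ is small. Consequently,
$$\log\mathbb E_Pe^{-\eta J_I}\le-\eta\,\mathbb E_PJ_I+\eta^2\operatorname{Var}_PJ_I .$$
Telescoping over the blocks bounds the third term of (7) by $\eta^{-1}\log|\Pi|+C\eta G^2M^\nu\sum_tv_t$.

If the weights are updated at the last time $t$ of $I$, then
$$d_t=\frac{\mathbb E_P\big[(e^{-a}-1)\,[A\ \ B]\,(z_t^\pi-\bar z_t)\big]}{\mathbb E_Pe^{-a}}.$$
The denominator is at least one, and $|e^{-a}-1|\le2|a|$. Thus
$$\|d_t\|\le C\eta\sqrt{v_t\operatorname{Var}_PJ_I}\le C\eta GM^{\nu/2}v_I .$$

Strong convexity bounds the second term of (7) by $-\frac\alpha2\sum_tv_t$. Together with (8) and Lemma 5, these estimates give
$$\mathrm{Regret}_T\le\frac{\log|\Pi|}\eta+\Big(C\eta G^2M^\nu-\frac\alpha2\Big)\sum_tv_t+CGM^\nu\log\frac2\delta .$$
Our choice of $\eta$ makes the middle term nonpositive. ∎

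## 6 Lower Bounds

**Theorem 4.** Suppose $n_c\ge2$. There are positive constants $\kappa,\gamma,\alpha_0,c,C$ and a vector $v\neq0$, depending only on $(A,B,U)$, for which the following hold. The learner may be randomized and may know the noise law.

(i) Let $R\ge C$, $T\ge CR$, and $\theta\in(0,1]$. Let the $w_t$ be i.i.d., equal to $\pm Rv$ with probability $\theta/(2T)$ each, and zero otherwise. There is a class of two $(\kappa,\gamma)$-recovering policies such that every learner satisfies
$$\mathbb P(\mathrm{Regret}_T\ge cGR^\nu)\ge c\theta$$
for some deterministic sequence of $\alpha_0G$-strongly convex costs.

(ii) Let $w_t\equiv0$. There is a class of two $(\kappa,\gamma)$-recovering policies such that every learner satisfies $\mathbb P(\mathrm{Regret}_T\ge cG\sqrt T)\ge c$ for some deterministic sequence of linear costs. ◇

The costs in (i) also obey the stricter growth condition of Ito and Tsuchiya (2024), namely $\|\nabla_xc_t\|\le G\|x\|$ and $\|\nabla_uc_t\|\le G\|u\|$.

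The proof is in Appendix D. After an outlier, the learner must commit to a recovery path before it learns which deviations will be penalized. Bounded inputs prevent it from changing paths in time.

**Corollary 1.** Suppose $n_c\ge2$. Fix $G$, $\sigma>0$, a bound of at least two on $|\Pi|$, a sufficiently large $\kappa$, and sufficiently small $\gamma$, $\alpha/G$, and $\delta$. Consider the smallest regret bound that can be guaranteed with probability $1-\delta$ over all $(\kappa,\gamma)$-recovering classes, noise processes, and costs. As $T\to\infty$, it has order:

- $T^{\max\{1/2,\nu/p\}}$ for convex costs and $T^{\nu/p}$ for $\alpha$-strongly convex costs, under Assumption 3(i);
- $\sqrt T$ for convex costs and $(\log T)^\nu$ for $\alpha$-strongly convex costs, under Assumption 3(ii).

*Proof.* Theorems 1 and 3 give the upper bounds. In Theorem 4(i), take $\theta=1$. The choice $R=\sigma T^{1/p}/\|v\|$ satisfies Assumption 3(i), and $R=\sigma(\log T)/\|v\|$ satisfies Assumption 3(ii). Theorem 4(ii) supplies the $\sqrt T$ bound. ∎

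**Remark 1.** These are minimax statements, and the hard noise law depends on $T$. In particular, we prove optimality of $(\log T)^\nu$ over the class in Assumption 3(ii), not for Gaussian noise alone. ◇

## 7 Conclusion

We showed that online control under unbounded noise remains possible with a bounded actuator on every stabilizable system of spectral radius one, given enough noise moments. For $n_c\ge2$ and finite recovering classes, the minimax rate is determined by the noise tail and the largest unit-circle Jordan block.

We have not determined the optimal rate when $n_c=1$, or the optimal dependence on $|\Pi|$. It also remains open whether Theorem 2 holds with fewer moments or an unknown noise law.

## Appendix A Proof of Lemma 1

In matrix identities on the critical coordinates, $D_L$ denotes its critical block. Let $\vartheta=e^{-2/L}$ and define
$$W_L=\sum_{i\ge1}\vartheta^iA_c^{-i}B_cB_c^\top(A_c^{-i})^\top,\qquad K_Lx=\vartheta B_c^\top A_c^{-\top}W_L^{-1}x^c,\qquad [x]_L^2=\frac{(x^c)^\top W_L^{-1}x^c}L .$$
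The series converges because $A_c^{-i}$ grows at most polynomially. Controllability gives $W_L\succ0$.

*Scaling.* Put $\Gamma_L=LD_L^{-1}W_LD_L^{-1}$. Then
$$\Gamma_L=\frac1L\sum_{i\ge1}e^{-2i/L}F_iF_i^\top,\qquad F_i=e^{-iN/L}S^{-i}(LD_L^{-1}B_c).$$
As $L\to\infty$, $LD_L^{-1}$ tends to the orthogonal projection $Q$ onto $\ker N^\top$, the span of the level-one coordinates.

The sequence $S^{-i}QB_cB_c^\top QS^i$ is a finite combination of geometric sequences with ratios of modulus one. It therefore equals its mean $\Sigma$ plus a sequence with bounded partial sums. Summation by parts and Riemann sums give
$$\Gamma_L\to\int_0^\infty e^{-2\tau}e^{-\tau N}\Sigma\,e^{-\tau N^\top}d\tau .$$

On $\ker N^\top$, the matrix $A_c^\top$ acts as $S^{-1}$. Controllability thus gives
$$\sum_{j=0}^{n_c-1}\|B_c^\top S^{i-j}h\|^2\ge c\|h\|^2\qquad(h\in\ker N^\top,\ i\in\mathbb Z).\tag{14}$$
Hence $\Sigma\succeq cQ$. For $h\neq0$, the leading coefficient of the polynomial $e^{-\tau N^\top}h$ is a nonzero vector in $\ker N^\top$. The limit of $\Gamma_L$ is therefore positive definite.

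By continuity, $cI\preceq\Gamma_L\preceq CI$ for all $L\ge1$. Consequently $[x]_L$ is uniformly equivalent to $\|D_L^{-1}x^c\|$. Also $\|W_L^{-1/2}\|\le C/\sqrt L$, and so $\|K_Lx\|\le C[x]_L$.

*Dependence on $L$.* Since $se^{-2s}\le e^{-s}$,
$$0\preceq\frac{dW_L}{dL}\preceq\frac2LW_{2L}\preceq\frac CLW_L .$$
Integrating gives $W_L\preceq W_{L'}\preceq(L'/L)^CW_L$, which is (b) for $[\cdot]_L$. Differentiating the formula for $K_L$ gives
$$\Big\|\frac{dK_L}{dL}x\Big\|\le\frac2{L^2}\|K_Lx\|+\frac CL\|W_L^{-1/2}\|\,\|W_L^{-1/2}x^c\|\le\frac CL[x]_L .$$
Integrating this gives (d) for $[\cdot]_L$.

*Contraction.* We have $A_cW_LA_c^\top=\vartheta(B_cB_c^\top+W_L)$. With $y=W_L^{-1}x^c$, the next critical state under $u=-K_Lx$ is therefore $\vartheta W_LA_c^{-\top}y$. Since $\vartheta A_c^{-1}W_LA_c^{-\top}\preceq W_L$,
$$[(A-BK_L)x]_L\le\sqrt\vartheta\,[x]_L\le\Big(1-\frac1{2L}\Big)[x]_L .$$

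Finally, set $|x|_L=a[x]_L+a'\|x^s\|/L$. Choose $a$ so that $\|K_Lx\|\le a[x]_L/2$, and $a'>0$ so that $a'\|B_s\|\le\frac12$. The input adds at most $a[x]_L/(4L)$ to the stable part of the norm. Thus (c) holds with $\chi=\min\{\frac14,1-\|A_s\|\}$. Parts (a), (b), and (d) carry over directly. ∎

## Appendix B Proof of Lemma 2

Part (ii) follows from Lemma 1(c) and (2). We prove (i).

*A robust descent step.* There is $\epsilon_0\in(0,\frac14]$ such that, if $L'=\rho(\xi)\ge2$ and $|e|_{L'}\le\epsilon_0$, then
$$\rho(\xi+e)\ge L'/2,\qquad\rho\big(A\xi+Bk(\xi+e)\big)\le L'-\chi_0.\tag{15}$$
Indeed, $|\xi|_{L'}=1$, so Lemma 1(b) places $\rho(\xi+e)/L'$ in $[(1-\epsilon_0)^2,(1+\epsilon_0)^2]$. Lemma 1(c) and (d) give $\|k(\xi+e)+K_{L'}\xi\|\le C\epsilon_0$. For small $\epsilon_0$, therefore,
$$|A\xi+Bk(\xi+e)|_{L'}\le1-\frac{\chi}{L'}+\frac{C\epsilon_0}{L'}\le1-\frac{\chi}{2L'} .$$
Now (2) gives (15).

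*Induction.* Take $\kappa$ large and $\gamma=\chi_0/(2\kappa)\le\gamma_1$. The constants below do not depend on $\kappa$. We prove by induction on $t$ that
$$\rho(x_t)\le L:=\kappa(1+b_t^\gamma).$$
This is clear for $t=0$. For $t>0$, let $t_0=\max\{0,t-\lceil L/\chi_0\rceil\}$. For $t_0\le s\le t$, put
$$e_s=\sum_{i=t_0}^{s-1}A^{s-1-i}w_i,\qquad\xi_s=x_s-e_s .$$
Then $\xi_{t_0}=x_{t_0}$ and $\xi_{s+1}=A\xi_s+Bu_s$.

Every sum of consecutive terms $S^{-i}w_i$ in this window has norm at most $b_t^\gamma+\gamma(t-t_0)\le2L/\kappa$. By (1), the same bound holds for $b_s^{\gamma_1}$. The critical part of $e_s$ satisfies
$$D_L^{-1}e_s^c=S^{s-1}\sum_{i=t_0}^{s-1}e^{(s-1-i)N/L}D_L^{-1}S^{-i}w_i^c .$$
Since $t-t_0\le2L/\chi_0$, the matrix exponentials have bounded norm and bounded total variation. Summation by parts bounds this vector by $C/\kappa$. The stable part of $e_s$ has norm at most $CL/\kappa$. Hence $|e_s|_{L'}\le C/\kappa\le\epsilon_0$ for every $L'\ge L/2$.

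There are two cases at each time $s<t$.

- If $\rho(\xi_s)\ge L/2$, then $\rho(x_s)\ge L/4>\kappa_1(1+b_s^{\gamma_1})$ for large $\kappa$. So $u_s=k(x_s)$, and (15) gives $\rho(\xi_{s+1})\le\rho(\xi_s)-\chi_0$.
- If $\rho(\xi_s)<L/2$, then Lemma 1(a) and (c) give $|\xi_{s+1}|_{L/2}\le1+C/L$ for any $u_s\in U$. So $\rho(\xi_{s+1})\le2L/3$ for large $\kappa$.

It follows that
$$\rho(\xi_t)\le\max\{2L/3,\ \rho(x_{t_0})-\chi_0(t-t_0)\}.$$
If $t_0=0$, the second entry is at most one. Otherwise the induction hypothesis and (1) bound it by $L-\chi_0(t-t_0)/2\le L/2$. Thus $|x_t|_L\le\sqrt{2/3}+C/\kappa\le1$, which completes the induction. Since $\langle x\rangle\le C\rho(x)$, the policy is $(C\kappa,\gamma)$-recovering. ∎

## Appendix C Proof of Lemma 3

Let $g=\gamma/(2\sqrt n)$ and $X_t=(S^{-t}w_t,-S^{-t}w_t)\in\mathbb R^{2n}$. Define the coordinatewise Lindley recursion
$$q_0=0,\qquad q_{t+1}=(q_t+X_t-g\mathbf 1)_+ .$$
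Each coordinate of $q_t$ dominates the corresponding coordinate of $\sum_{i=s}^{t-1}(X_i-g\mathbf 1)$. Hence
$$\Big\|\sum_{i=s}^{t-1}S^{-i}w_i\Big\|\le\sqrt n\,\big(\|q_t\|+g(t-s)\big).$$
Subtracting two such sums gives $b_t^\gamma\le2\sqrt n\,\|q_t\|$.

Put $\Delta_t=\|q_t+X_t-g\mathbf 1\|-\|q_t\|+g/4$. For $q\ne0$ we have
$$\|q+y\|\le\|q\|+\frac{q^\top y}{\|q\|}+\frac{\|y\|^2}{2\|q\|}.$$
Since $q_t^\top\mathbf 1\ge\|q_t\|$, there is a constant $\Psi_*$ such that $\mathbb E[\Delta_t\mid\mathcal F_t]\le-g/2$ whenever $\|q_t\|>\Psi_*$. Define
$$\Psi_t=\|q_t\|+\frac g4\big(t-\max\{s\le t:\|q_s\|\le\Psi_*\}\big).$$
Then $\Psi_t>\Psi_*$ exactly when $\|q_t\|>\Psi_*$, and $\Psi_{t+1}\le\Psi_t+\Delta_t$. Part (a) follows.

Part (b) follows from the negative drift and Taylor's inequality
$$(\Psi+\Delta)^r\le\Psi^r+r\Psi^{r-1}\Delta+C(\Psi^{r-2}\Delta^2+|\Delta|^r).$$

Summing (b) with $r=p$ gives the first bound in (c). The process $\Psi_t^p+C(T-t)$ is a nonnegative supermartingale for $t\le T$, so the maximal inequality gives the second bound. Under Assumption 3(ii), a small constant $\lambda>0$ satisfies $\mathbb E[e^{\lambda\Delta_t}\mid\mathcal F_t]\le1$ on $\{\Psi_t>\Psi_*\}$, and this expectation is bounded elsewhere. The same argument then applies to $e^{\lambda\Psi_t}+C(T-t)$. ∎

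## Appendix D Proof of Theorem 4

Multiplying the costs by a constant, we may take $G=3$.

### D.1 Two Incompatible Recoveries

For a critical vector $v$ and inputs $u_0,u_1,\dots\in U$, define
$$y_i=S^{-i}\Big(A_c^iRv+\sum_{s<i}A_c^{i-1-s}B_cu_s\Big).$$
Let $E=N^{m-1}/(m-1)!$, with $E=I$ when $m=1$. Expand the matrix exponentials. Uniformly over the inputs and over $1\le i=O(R)$,
$$y_i=i^{m-1}R\,Ev+\sum_{s<i}(i-s)^{m-1}ES^{-s-1}B_cu_s+O(R^{m-1}),\tag{16}$$
$$\|y_i\|=O(R^m),\qquad\|y_{i+1}-y_i\|=O(R^{m-1}).\tag{17}$$

**Lemma 6.** Suppose $n_c\ge2$. There are a vector $v\ne0$, vectors $h_1,h_2$ of norm at most one, and numbers $0<\tau_1\le\tau_2$ and $\beta_0>0$ with the following properties. For all large $R$, with $n_j=\lfloor\tau_jR\rfloor$:

- (a) every admissible input sequence gives $h_1^\top y_{n_1}+h_2^\top y_{n_2}\ge\beta_0R^m$;
- (b) for each $j$, some admissible sequence $u^{(j)}$ gives $h_j^\top y_{n_j}\le CR^{m-1}$.

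*Proof.* The vectors $h_j$ can be rescaled by a common factor at the end.

*Case 1: $\operatorname{rank}E\ge2$.* Choose orthonormal $e_1,e_2$ in the range of $E$, and $v$ with $Ev=e_1$. Take $\tau_1=\tau_2=\tau$ small. By (16), every input sequence gives
$$\tfrac12\tau^{m-1}R^m\le e_1^\top y_{n_1}\le2\tau^{m-1}R^m .$$
The vector $h=E^\top e_2$ is nonzero and lies in $\ker N^\top$. Let $u_s$ be the unit vector along $B_c^\top S^{s+1}h$, or zero if that vector vanishes. By (14) and (16), this sequence gives $e_2^\top y_{n_1}\ge cR^m$, and its negative gives $e_2^\top y_{n_1}\le-cR^m$. For small $\beta>0$, the vectors $h_1=\beta e_1+e_2$ and $h_2=\beta e_1-e_2$ satisfy (a) and (b).

*Case 2: $\operatorname{rank}E=1$.* Since $n_c\ge2$, we have $m\ge2$. Let the unit vector $e$ span the range of $E$. Then $Se=\pm e$. By symmetry of $U$, the scalar $e^\top ES^{-s-1}B_cu$ ranges over a fixed interval $[-g,g]$. By (14), $g>0$.

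Choose $v$ with $Ev=ge$. Then (16) becomes
$$\frac{e^\top y_{\lfloor\tau R\rfloor}}{gR^m}=\tau^{m-1}+\int_0^\infty(\tau-s)_+^{m-1}\omega(s)\,ds+O(1/R).$$
Here $\omega$ is the step function of mesh $1/R$ determined by the inputs, and its values are arbitrary in $[-1,1]$.

Take $\tau_1=m$, $\tau_2=m+1$, $h_1=e$, and $h_2=-\beta e$. The choices $\omega\equiv-1$ and $\omega\equiv0$ prove (b) for $j=1$ and $j=2$, respectively. After division by $gR^m$, the sum in (a) is at least $F(\beta)-O(1/R)$, where
$$F(\beta)=m^{m-1}-\beta(m+1)^{m-1}-\int_0^{m+1}\big|(m-s)_+^{m-1}-\beta(m+1-s)^{m-1}\big|\,ds .$$
We have $F(0)=0$, and dominated convergence gives
$$F'(0+)=-(m+1)^{m-1}+\frac{(m+1)^m-1}m-\frac1m=\frac{(m+1)^{m-1}-2}m>0 .$$
So (a) holds for a small $\beta>0$. ∎

### D.2 Proof of Part (i)

*The policies.* Policy $\pi_j$ plays $k(x_t)$, with one exception. Suppose the first nonzero disturbance is $w_{t_0-1}=\zeta Rv$ with $\zeta=\pm1$. Then for $t_0\le t<t_0+n_j$ it plays $\zeta u^{(j)}_{t-t_0}$, provided $\rho(x_t)\le\kappa_1(1+b_t^{\gamma_1})$.

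Suppose there is exactly one outlier. During these steps $\rho(x_t)\le CR$, and $b_t^{\gamma_1}\ge R\|v\|/2$ for a small constant $\gamma_1$. So the proviso holds for a large constant $\kappa_1$. By Lemma 2(i), both policies are recovering with constants independent of $R$.

By Lemma 2(ii), after a single outlier each policy returns to $\rho=1$ within $CR$ steps and then decays geometrically. In particular, $\sum_t\|z_t^{\pi_j}\|^2\le CR^\nu$.

*The costs.* Fix a small $\epsilon<\min\{1,\tau_1/2\}$ and put $l_0=\lfloor\epsilon R\rfloor$. Divide time into periods of length $T_0=\lceil CR\rceil$. Choose this constant so that $T_0>n_2+R$, and so that the return to $\rho=1$ finishes within the period whenever $t_0$ lies in its first $R$ steps.

For each complete period $i$, draw independent uniform labels $j_i\in\{1,2\}$ and $\zeta_i\in\{\pm1\}$, independently of the noise. Every cost contains the term $\frac\alpha2\|z\|^2$, with $\alpha\le1$. At the times $t=iT_0+n_{j_i}+l$ with $0\le l<l_0$, add
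$$\big(\zeta_i\,h_{j_i}^\top S^{-(t-iT_0)}x^c\big)_+^2 .$$
These costs are nonnegative and $\alpha$-strongly convex. They satisfy $\|\nabla_xc_t\|\le3\|x\|$ and $\|\nabla_uc_t\|\le\|u\|$.

*A well-timed outlier.* Call an offset $o\in\{1,\dots,l_0\}$ *good* if $\|S^o-I\|\le\epsilon$. Cover the orthogonal group by finitely many sets of diameter $\epsilon$. One of them contains $S^o$ for a fixed fraction of the offsets. Subtracting the smallest such offset shows that, for large $R$, at least $c_\epsilon R$ offsets are good, where $c_\epsilon>0$.

Consider the event that the only nonzero disturbance is $w_{t_0-1}$, where $t_0=iT_0+o$ for a complete period $i$ and a good offset $o$. Its probability is at least
$$\lfloor T/T_0\rfloor\,c_\epsilon R\,\frac\theta T\Big(1-\frac\theta T\Big)^{T-1}\ge c\,c_\epsilon\theta.\tag{18}$$
Condition on this event, on $t_0$, on the learner's random seed, and on the labels of the other periods. The sign of the outlier and the labels $(\zeta_i,j_i)$ remain uniform over eight outcomes. We show that one outcome has large regret.

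*The learner's cost.* Consider the outcomes in which the outlier has sign $\zeta=\zeta_i$. The vector $x'=Ax_{t_0-1}+Bu_{t_0-1}$ is the same in all of them. For $s\ge o$,
$$\zeta S^{-s}x^c_{iT_0+s}=\zeta S^{-s}A_c^{s-o}(x')^c+S^{-o}y_{s-o},\tag{19}$$
where $y$ is generated by the admissible inputs $\zeta u_{t_0},\zeta u_{t_0+1},\dots$. Choose $\zeta$ so that
$$\zeta\sum_{j=1}^2\sum_{l<l_0}h_j^\top S^{-(n_j+l)}A_c^{n_j+l-o}(x')^c\ge0 .$$

Let $x^{(j)}$ and $y^{(j)}$ denote the run with $j_i=j$. The two runs have the same states through time $iT_0+n_1$, so $y^{(1)}_{n_1-o}=y^{(2)}_{n_1-o}$. By (17) and the choice of $o$, for both $j$ and all $l<l_0$,
$$\|S^{-o}y^{(j)}_{n_j+l-o}-y^{(2)}_{n_j}\|\le C\epsilon R^m ,$$
where $C$ does not depend on $\epsilon$. Apply Lemma 6(a) to $y^{(2)}$. For small $\epsilon$, equation (19) gives
$$\sum_{j=1}^2\sum_{l<l_0}\zeta\,h_j^\top S^{-(n_j+l)}\big(x^{(j)}_{iT_0+n_j+l}\big)^c\ge\tfrac12l_0\beta_0R^m .$$
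For one value of $j$, the inner sum is at least $l_0\beta_0R^m/4$. By Jensen's inequality, the learner pays at least $l_0\beta_0^2R^{2m}/16$ in that run.

*The benchmark's cost.* In the same run, (19) holds for $\pi_j$ with $x'=0$. For $R\ge1/\epsilon$, Lemma 6(b) and (17) bound its added costs in period $i$ by $Cl_0\epsilon^2R^{2m}$. Its added costs vanish in earlier periods and total $O(1)$ in later ones. Its quadratic costs total at most $C\alpha R^\nu$. Hence
$$\mathrm{Regret}_T\ge l_0R^{2m}\Big(\frac{\beta_0^2}{16}-C\epsilon^2\Big)-C\alpha R^\nu-C .$$
Choose $\epsilon$ small, then $\alpha$ small, and then $R$ large. The right-hand side is at least $cR^\nu$.

By (18), this happens with probability at least $c\theta$. Averaging over the labels gives a deterministic cost sequence with the same property. ∎

### D.3 Proof of Part (ii)

Let $e$ be a unit input vector and let $a\in(0,\frac12]$ be small. Define a noiseless trajectory by $u_t^*=k(x_t^*)\pm ae$, choosing each sign so that $|e^\top u^*_t|\ge a$. If $|x_t^*|_1\le1$, then $|x^*_{t+1}|_1\le1-\chi+Ca\le1$. Hence $\rho(x_t^*)=1$ throughout.

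Let $\pi_\pm$ play $\pm u_t^*$ when $\rho(x_t)=1$, and $k(x_t)$ otherwise. Both policies are recovering by Lemma 2(i).

Take $c_t(z)=\zeta_te^\top u$ with independent uniform signs $\zeta_t$. Then
$$\mathrm{Regret}_T=\sum_t\zeta_te^\top u_t+\Big|\sum_t\zeta_te^\top u_t^*\Big| .$$
The first sum is a martingale with bounded increments. By Khintchine's inequality, the regret has mean at least $c\sqrt T$. Its second moment is at most $CT$. The Paley–Zygmund inequality, applied to its positive part, gives $\mathbb P(\mathrm{Regret}_T\ge c\sqrt T)\ge c$. Averaging over the signs gives a deterministic cost sequence.

Taking the larger $\kappa$ and the smaller $\gamma$ from the two parts completes the proof of Theorem 4. ∎
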